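\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Oc}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{When Does Softmax Policy Gradient Reach the Global Optimum of a General Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning with general utilities minimizes a convex loss of the state-action visitation distribution, and includes imitation and exploration. It has been open whether policy gradient with the tabular softmax parameterization finds the global optimum of such a loss. Existing guarantees assume that the map from parameters to visitation distributions has a uniformly Lipschitz inverse, which is false for unrestricted softmax policies. In this paper, we prove global convergence without this assumption, from every initialization, when the initial state distribution has full support. With exact gradients the rate is $\Oc(1/t)$, with a nearly tight limiting constant. This covers smooth convex losses, entropy and Jensen--Shannon losses, and smooth worst-case objectives with a unique worst-case model. For smooth losses, the last iterate of single-loop REINFORCE converges almost surely with $\tilde\Oc(\epsilon^{-3})$ episodes, and variance reduction gives $\tilde\Oc(\epsilon^{-2})$. These rates are asymptotic for each fixed problem. We also show that convexity alone is not enough: for every bounded nonsummable stepsize sequence, there is a Lipschitz convex loss on which exact softmax policy gradient converges to a suboptimal policy.
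\end{abstract}

\section{Introduction}

Many goals in reinforcement learning (RL) are not sums of rewards. Imitation learning minimizes a divergence between the visitation distributions of the learner and an expert \citep{ho}, and pure exploration maximizes the entropy of the visited states \citep{hazan}. RL with general utilities, also called convex RL, treats these tasks together by minimizing a convex loss of the visitation distribution \citep{zhang20,zahavy}. Dynamic programming does not apply directly to such a loss, so policy gradient (PG) is the usual approach.

The standard way to parameterize a policy on finitely many actions is softmax. For a fixed reward, softmax PG converges to the global optimum \citep{agarwal} at rate $\Oc(1/t)$ \citep{mei}. For general utilities, global convergence is known under the direct parameterization \citep{zhang20,guan,barakat25}. The results for softmax policies \citep{zhang21,barakat23,barakat25} assume that the parameter can be recovered from the visitation distribution with a uniform Lipschitz constant. \citet{barakat23} leave the relaxation of this assumption open, and \citet[Section 3]{barakat25} leave open the extension of their tabular result to softmax.

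The difficulty is that softmax gradients vanish near suboptimal faces of the policy polytope, so one must show that the trajectory does not stay near these faces. The argument of \citet{agarwal} starts from the fact that the value of every state improves at every step. For a general utility, the effective reward changes with the policy and this monotonicity is lost.

This paper settles the question for tabular softmax as follows.
\begin{itemize}
\item Softmax PG converges globally for every smooth convex loss. No added regularizer, projection, strict convexity or uniqueness of the optimal policy is needed.
\item The same holds almost surely when both the gradient and the visitation distribution are estimated from episodes.
\item The conclusion is false for Lipschitz convex losses, even with exact gradients and diminishing stepsizes.
\end{itemize}

\subsection{Main Contributions}

\begin{table}[t]
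\centering
\caption{Last-iterate guarantees for softmax PG obtained in this paper}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Objective & Convergence rate & Total complexity\\\hline
PG & smooth, entropic or worst-case & $\Oc(1/t)$ & $\Oc(\epsilon^{-1})$ gradients\\\hline
SPG & smooth convex & $\tilde\Oc(t^{-1/3})$ a.s. & $\tilde\Oc(\epsilon^{-3})$ episodes\\\hline
VRPG & smooth convex & $\Oc(1/t)$ a.s. & $\tilde\Oc(\epsilon^{-2})$ episodes\\\hline
PG & Lipschitz convex & gap can stay $\ge1$ & can be infinite\\\hline
\end{tabular}

\smallskip
{\small Rates are for a fixed problem and run as $\epsilon\to0$. The notation $\tilde\Oc$ hides powers of logarithms.}
\end{table}

We analyze (a) exact PG, (b) stochastic PG (SPG) with one episode per iteration, and (c) variance-reduced PG (VRPG). Table~\ref{tab} lists the results. For exact PG with stepsize $1/L$, where $L$ is the smoothness constant, the gap is at most $(1+o(1))|\Sc||\Ac|L/(2t)$. This expression contains neither a distribution mismatch coefficient nor a lower bound on action probabilities. We do not bound the time before the rates take effect. For exact PG that time can be exponentially long even with a linear loss \citep{li}.

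Our starting point is an idea of \citet{guan} from adversarial imitation learning. When the adversary has a unique best response, they freeze that response and transfer an inequality for one fixed reward to the worst-case objective. We apply this idea on every face of the policy polytope. It shows that all critical policies with the same support have the same advantage function. Hence only finitely many advantage functions can occur in the limit, which forces the advantages along the trajectory to converge. This replaces monotone improvement. Our counterexample shows what happens otherwise: the advantages oscillate forever, and the probabilities of useful actions are driven to zero.

\subsection{Related Work}

\textbf{PG for general utilities:} \citet{zhang20} introduced the analysis through hidden convexity. \citet{zhang21} and \citet{barakat23} obtained nonasymptotic $\tilde\Oc(\epsilon^{-2})$ sample complexities under the inverse assumption mentioned above. It requires a fixed $\varepsilon>0$ such that, for every $\theta$, the mixture $(1-\varepsilon)\nu_{\pi_\theta}+\varepsilon\nu^*$ with an optimal visitation distribution is realized within a bounded distance of $\theta$. For tabular softmax with at least two actions this cannot hold. Indeed, take a pair with $\nu^*(s,a)>0$. The function $\log\nu_{\pi_\theta}(s,a)$ is Lipschitz in $\theta$ and unbounded below, whereas the mixture gives that pair mass at least $\varepsilon\nu^*(s,a)$. \citet{wolf} obtain a Lipschitz inverse by restricting the logits. We leave the logits unrestricted and recover the exponent $2$ in an almost sure, asymptotic sense.

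\textbf{Softmax PG for a fixed reward:} We use the conservation of the sum of the logits, as do \citet{agarwal}. Our local gradient dominance inequality builds on the nonuniform \L{}ojasiewicz inequality of \citet{mei}, whose constant depends on the probability of optimal actions. \citet{robertson} prove almost sure convergence of REINFORCE in finite-horizon problems. These results concern linear losses.

\textbf{Connection to min-max problems:} \citet[Proposition 2]{guan} prove gradient dominance of a strongly concave imitation objective under the direct parameterization. \citet{kitamura} show that worst-case objectives over transition kernels need not inherit this property, but do so when the worst-case kernel is unique. In particular, projected subgradient descent under the direct parameterization handles nonsmooth convex losses. Theorem~\ref{thm:fail} shows that softmax behaves differently.

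\section{Problem Formulation and Preliminaries}

\subsection{Markov Decision Process}

Consider a Markov decision process (MDP) with finite state space $\Sc$, finite action space $\Ac$, kernel $\mathsf P$, discount $\gamma\in[0,1)$ and initial distribution $\zeta$. Put $n=|\Sc||\Ac|$, and let $\Pi$ be the compact set of stationary policies. The visitation distributions of $\pi\in\Pi$ are
\[
d_\pi(s)=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P(s_h=s),\qquad \nu_\pi(s,a)=d_\pi(s)\pi(a|s).
\]
The set $\Kc=\{\nu_\pi:\pi\in\Pi\}$ is a convex polytope. The function $d_\pi$ is smooth in $(\pi,\mathsf P)$ and satisfies $d_\pi\ge(1-\gamma)\zeta$.

For $\theta\in\R^n$, the softmax policy is $\pi_\theta(a|s)=e^{\theta(s,a)}/\sum_be^{\theta(s,b)}$. Let $A_r^\pi=Q_r^\pi-V_r^\pi$ be the advantage function for a reward $r$, so that $\sum_a\pi(a|s)A_r^\pi(s,a)=0$. The performance difference lemma \citep{kakade} and the softmax gradient formula \citep{agarwal} state that
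\begin{equation}\label{eq:pdl}
\ip{r}{\nu_{\pi'}-\nu_\pi}=\ip{A_r^\pi}{\nu_{\pi'}},\qquad
\frac{\partial\ip{r}{\nu_{\pi_\theta}}}{\partial\theta(s,a)}=\nu_{\pi_\theta}(s,a)A_r^{\pi_\theta}(s,a).
\end{equation}
Norms without a subscript are Euclidean.

\subsection{General Utilities and Worst-Case Objectives}

We write a concave utility as a convex loss $f$, and consider
\begin{equation}\label{eq:gu}
G(\pi)=f(\nu_\pi).
\end{equation}
A convex loss is a supremum of affine functions, so it describes a game against an adversary who chooses the reward. We also consider an adversary who may choose the kernel:
\begin{equation}\label{eq:mm}
G(\pi)=\max_{\alpha\in\Lambda}F(\pi,\alpha),\qquad F(\pi,\alpha)=-\ip{r_\alpha}{\nu_{\pi,\alpha}}-\psi(\alpha).
\end{equation}
Here $\nu_{\pi,\alpha}$ is computed under a kernel $\mathsf P_\alpha$. In both cases we minimize
\[
g(\theta):=G(\pi_\theta),\qquad\text{whose infimum is}\qquad g^*:=\min_{\pi\in\Pi}G(\pi).
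\]
The infimum need not be attained at a finite $\theta$.

\subsection{Technical Preliminaries}

\begin{assumption}\label{as:init}
$\zeta(s)>0$ for every $s\in\Sc$.
\end{assumption}
This assumption is also made for a fixed reward by \citet{agarwal} and \citet{mei}.

\begin{assumption}[General utility]\label{as:gu}
The objective is \eqref{eq:gu}, the loss $f$ is convex on $\Kc$, and
\[
f(\nu)=f_0(\nu)+\sum_{s,a}\lambda_{s,a}\,\nu(s,a)\log\nu(s,a),
\]
where $\lambda_{s,a}\ge0$ and $f_0$ has a Lipschitz gradient on an open set containing $\Kc$.
\end{assumption}
The case $\lambda=0$ consists of all smooth convex losses. It includes the negative state entropy, because $d_\pi$ is bounded away from zero. Nonzero $\lambda$ allows unbounded gradients, as in the negative state-action entropy and the KL divergence from a positive target. It also covers the Jensen--Shannon loss of \citet{ho} for any expert distribution $\nu_E$. Up to constants, that loss is the sum of $\nu\log\nu-(\nu+\nu_E)\log(\nu+\nu_E)$ over the support of $\nu_E$.

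\begin{assumption}[Unique best response]\label{as:mm}
The objective is \eqref{eq:mm}, the set $\Lambda\subset\R^q$ is compact, and $r_\alpha,\mathsf P_\alpha,\psi(\alpha)$ are continuous in $\alpha$. For each $\pi\in\Pi$ the maximizer $\alpha(\pi)$ is unique, and $g$ has a Lipschitz gradient.
\end{assumption}
The last sentence holds whenever $\Lambda$ is convex, $(r_\alpha,\mathsf P_\alpha)$ is Lipschitz in $\alpha$, and every $F(\pi,\cdot)$ is $\mu$-strongly concave (Appendix~\ref{app:basic}). This includes the imitation objective of \citet{guan}, with the expert's return absorbed into $\psi$. It also includes non-rectangular robust MDPs with a convex uncertainty set and a sufficiently strong quadratic penalty.

We call the objective \emph{admissible} if Assumption~\ref{as:init} and one of Assumptions~\ref{as:gu} and~\ref{as:mm} hold. Each $\pi\in\Pi$ then has a \emph{best-response MDP}. Under Assumption~\ref{as:mm}, it is the model $\alpha(\pi)$. Under Assumption~\ref{as:gu}, it has kernel $\mathsf P$ and reward
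\[
r_\pi(s,a)=-\nabla f_0(\nu_\pi)(s,a)-\lambda_{s,a}\bigl(1+\log\nu_\pi(s,a)\bigr)\in(-\infty,\infty],
\]
with the convention $0\cdot\infty=0$. In the best-response MDP of $\pi$, we write $A_\pi$ and $\nu_\pi$ for the advantage function and visitation distribution of $\pi$. We write $d_{\pi'|\pi}$ for the state visitation distribution of another policy $\pi'$ in that MDP.

\begin{proposition}\label{prop:basic}
For an admissible objective, the following hold.
\begin{enumerate}
\item[(1)] The maps $G$, $(\pi',\pi)\mapsto d_{\pi'|\pi}$ and $\pi\mapsto A_\pi\in(-\infty,\infty]^n$ are continuous. In particular, $A_\pi$ is bounded below uniformly on $\Pi$.
\item[(2)] $\nabla g$ is $L$-Lipschitz for some $L<\infty$, and $\nabla g(\theta)(s,a)=-\nu_{\pi_\theta}(s,a)A_{\pi_\theta}(s,a)$.
\item[(3)] For $\pi=\pi_\theta$ and every $\pi'\in\Pi$,
\begin{equation}\label{eq:gap}
G(\pi)-G(\pi')\le\sum_{s,a}d_{\pi'|\pi}(s)\pi'(a|s)A_\pi(s,a).
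\end{equation}
\end{enumerate}
\end{proposition}

\section{Global Convergence of Softmax PG Algorithms}

We first treat the three algorithms, and then show that the guarantee fails for nonsmooth losses.

\subsection{Exact PG Algorithm}

Exact PG performs the update
\begin{equation}\label{eq:pg}
\theta_{t+1}=\theta_t-\eta_t\nabla g(\theta_t).
\end{equation}
A descent argument only shows that the limit points of its policies are critical in the following sense.

\begin{definition}
A policy $\pi\in\Pi$ is critical if $A_\pi(s,a)=0$ on its support $\{(s,a):\pi(a|s)>0\}$.
\end{definition}
Every deterministic policy is critical, and critical policies can form continua. Their advantage functions are nevertheless rigid.

\begin{proposition}\label{prop:finite}
For an admissible objective, critical policies with the same support have the same advantage function. Thus $A_\pi$ takes finitely many values on the set of critical policies.
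\end{proposition}

Gradient dominance generally fails for softmax on $\R^n$. The next proposition shows that it holds on a sublevel set, with a universal constant.

\begin{proposition}\label{prop:dom}
For an admissible objective and every $\kappa>1$, there is $\delta>0$ such that $g(\theta)-g^*\le\delta$ implies
\[
g(\theta)-g^*\le\frac\kappa2\|\nabla g(\theta)\|_1\le\frac{\kappa\sqrt n}2\|\nabla g(\theta)\|.
\]
\end{proposition}

These two propositions lead to the guarantee for exact PG.

\begin{theorem}\label{thm:pg}
Suppose the objective is admissible. Consider \eqref{eq:pg} with any $\theta_0$ and a constant stepsize $\eta\in(0,2/L)$. Then $g(\theta_t)\to g^*$, and
\[
\limsup_{t\to\infty}\ t\,\bigl(g(\theta_t)-g^*\bigr)\le\frac{|\Sc||\Ac|}{4\eta(1-L\eta/2)}.
\]
For every $L$, $\eta$, $|\Sc|$ and even $|\Ac|$, some linear loss on some MDP gives the limit $|\Sc||\Ac|/(4\eta)$.
\end{theorem}
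Theorem~\ref{thm:pg} extends the fixed-reward guarantees of \citet{agarwal} and \citet{mei} to general utilities. Its constant is tight up to the factor $1-L\eta/2$. The optimal policy may be stochastic, nonunique or on the boundary of $\Pi$.

\subsection{SPG Algorithm}

For the sampled algorithms, we take Assumption~\ref{as:gu} with $\lambda=0$. They use a bounded Lipschitz map $R:\R^n\to\R^n$ that equals $-\nabla f$ on $\Kc$. Such a map is obtained by composing $-\nabla f$ with the projection onto any compact convex set that contains $\Kc$ and on which $\nabla f$ is Lipschitz. If $f$ is smooth on the probability simplex, one can use the simplex.

An \emph{episode} under $\pi_\theta$ is a trajectory $(s_0,a_0,\dots,s_H,a_H)$ with $s_0\sim\zeta$ and an independent horizon satisfying $\mathbb P(H=h)=(1-\gamma)\gamma^h$. Let $x\in\R^n$ be the indicator vector of $(s_H,a_H)$, and let $\phi=\sum_{h=0}^H\nabla\log\pi_\theta(a_h|s_h)$.

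SPG draws one episode $(x_t,\phi_t)$ under $\pi_{\theta_t}$ per iteration. It combines a REINFORCE step with a running estimate $y_t$ of the visitation distribution:
\begin{equation}\label{eq:spg}
\theta_{t+1}=\theta_t+\eta_t\ip{R(y_t)}{x_t}\phi_t,\qquad y_{t+1}=(1-\beta_t)y_t+\beta_tx_t.
\end{equation}
The parameter $\theta_0$ and the probability vector $y_0$ are arbitrary.

\begin{theorem}\label{thm:spg}
Suppose Assumptions~\ref{as:init} and~\ref{as:gu} hold with $\lambda=0$. Consider SPG with deterministic stepsizes $\eta_t,\beta_t\in(0,1]$ such that $\sum_t\eta_t=\infty$, $\sum_t\beta_t^2<\infty$ and $\eta_t/\beta_t\to0$. Then $g(\theta_t)\to g^*$ almost surely. If $\eta_t=(t+3)^{-2/3}$ and $\beta_t=\eta_t\log(t+3)$, then almost surely
\[
g(\theta_t)-g^*=\Oc\bigl(t^{-1/3}\log^4t\bigr).
\]
\end{theorem}
Theorem~\ref{thm:spg} gives an $\epsilon$-optimal last iterate after $\tilde\Oc(\epsilon^{-3})$ episodes, with a constant that depends on the problem and the run. The stepsizes use no problem parameters, and there is no forced exploration.

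\subsection{VRPG Algorithm}

Let $M(\theta)$ be the Jacobian of $\theta\mapsto\nu_{\pi_\theta}$, so that $\nabla g(\theta)=-M(\theta)^\top R(\nu_{\pi_\theta})$. VRPG maintains an estimate $Y_t=(\hat\nu_t,\hat M_t)$ of $Y(\theta_t)$, where $Y(\theta)=(\nu_{\pi_\theta},M(\theta))$. It uses the recursive estimator of \citet{fang} with the Hessian-aided differences of \citet{shen}.

For $t\ge1$, put $j=\lfloor\log_2t\rfloor$ and $B_j=4^j(j+1)^4$.
\begin{itemize}
\item If $t=2^j$, let $Y_t$ be the average of $(x,x\phi^\top)$ over $B_j$ independent episodes under $\pi_{\theta_t}$.
\item Otherwise, put $u=\theta_t-\theta_{t-1}$ and draw $b_t=\lceil2^jB_j\|u\|^2\rceil$ independent episodes. Each uses its own parameter $\theta'$, uniform on the segment $[\theta_{t-1},\theta_t]$. Let $Y_t-Y_{t-1}$ be the average of
\begin{equation}\label{eq:diff}
\Bigl(\ip\phi u\,x,\ \ x\bigl(\ip\phi u\,\phi+\Gamma u\bigr)^\top\Bigr),\qquad \Gamma=\sum_{h=0}^H\nabla^2\log\pi_{\theta'}(a_h|s_h),
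\end{equation}
where $\phi$ is also evaluated at $\theta'$. An empty average is zero.
\end{itemize}
The policy update is $\theta_{t+1}=\theta_t+\eta\hat M_t^\top R(\hat\nu_t)$.

\begin{theorem}\label{thm:vr}
Suppose Assumptions~\ref{as:init} and~\ref{as:gu} hold with $\lambda=0$. Consider VRPG with any $\theta_1$ and $\eta\in(0,1/L]$. Almost surely,
\[
\limsup_{t\to\infty}\ t\,\bigl(g(\theta_t)-g^*\bigr)\le\frac{2|\Sc||\Ac|}\eta,
\]
and the first $t$ iterations use $\Oc(t^2\log^4t)$ episodes.
\end{theorem}
Theorem~\ref{thm:vr} gives a total complexity of $\Oc(\epsilon^{-2}\log^4(1/\epsilon))$. This is the exponent that \citet{zhang21} and \citet{barakat23} obtain under the inverse assumption.

\subsection{Failure for Nonsmooth Utilities}

Since $g$ is a convex function of $\nu$, one might expect diminishing stepsizes to make smoothness unnecessary. The following theorem shows that they do not.

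\begin{theorem}\label{thm:fail}
There are a constant $C$ and an MDP with three actions and uniform $\zeta$ with the following property. For every sequence $\eta_t\in(0,1]$ with $\sum_t\eta_t=\infty$, there is a $C$-Lipschitz convex loss $f:\R^n\to\R$ such that the iterates of \eqref{eq:pg} from $\theta_0=0$ satisfy:
\begin{enumerate}
\item[(1)] $f$ is affine near each $\nu_{\pi_{\theta_t}}$, so every update uses a true gradient;
\item[(2)] $g(\theta_t)$ strictly decreases, and $\pi_{\theta_t}$ converges to a deterministic policy;
\item[(3)] $g(\theta_t)\ge g^*+1$ for all $t$.
\end{enumerate}
\end{theorem}
Rescaling the loss gives a counterexample for any bounded nonsummable stepsizes. The loss depends on the stepsizes and has infinitely many affine pieces. In four states of the example, one action has advantages whose sum is eventually bounded below by a positive constant. Its probability still tends to zero in all four. In each state, its advantage is positive when its probability is relatively small and negative when its probability is relatively large. Softmax weights the negative phases more heavily.

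\section{Conclusion}

In this paper, we show that tabular softmax PG converges globally for smooth general utilities, with exact or sampled gradients. With exact gradients, the result extends to entropic losses and to smooth worst-case objectives with a unique best response. The proofs rest on the fact that only finitely many advantage functions occur at critical policies. For nonsmooth convex losses, global convergence can fail. We do not know whether it holds for losses with finitely many affine pieces.

\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\medskip\noindent
Along a sequence $\theta_t$, we write $\pi_t=\pi_{\theta_t}$, $\nu_t=\nu_{\pi_t}$, $A_t=A_{\pi_t}$, $\nabla_t=\nabla g(\theta_t)$ and $\Delta_t=g(\theta_t)-g^*$. The positive constants $c$ and $C$ do not depend on $t$ and may change between lines.

\section{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

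\textbf{Under Assumption~\ref{as:gu}:} The reward $r_\pi$ is continuous in $\pi$, with values in $(-\infty,\infty]^n$. Since $d_\pi$ is bounded away from zero, $\pi(a|s)\log\nu_\pi(s,a)$ is finite and continuous on $\Pi$. So is $\bar r_\pi(s)=\sum_a\pi(a|s)r_\pi(s,a)$. Hence so is $V_\pi=(I-\gamma\mathsf P^\pi)^{-1}\bar r_\pi$, where $\mathsf P^\pi$ is the state transition matrix of $\pi$. Part (1) follows from
\[
A_\pi(s,a)=r_\pi(s,a)+\gamma\sum_{s'}\mathsf P(s'|s,a)V_\pi(s')-V_\pi(s).
\]

The function $h(\theta)=\log d_{\pi_\theta}(s)+\log\pi_\theta(a|s)$ is nonpositive and has bounded first and second derivatives. The functions $e^h$ and $he^h$ have bounded first and second derivatives on $h\le0$. Thus $\nu(s,a)$ and $\nu(s,a)\log\nu(s,a)$ have bounded first and second derivatives in $\theta$. It follows that $\nabla g$ is Lipschitz. The chain rule and \eqref{eq:pdl} give the formula in (2). For (3),
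\[
f(\nu_\pi)-f(\nu_{\pi'})\overset{(i)}\le\ip{r_\pi}{\nu_{\pi'}-\nu_\pi}\overset{(ii)}=\ip{A_\pi}{\nu_{\pi'}},
\]
where $(i)$ is convexity and $(ii)$ follows from \eqref{eq:pdl}.

\textbf{Under Assumption~\ref{as:mm}:} If $\pi_k\to\pi$, every limit point of $\alpha(\pi_k)$ maximizes $F(\pi,\cdot)$. Uniqueness and compactness give $\alpha(\pi_k)\to\alpha(\pi)$, which proves (1).

Danskin's theorem states that a maximum over a compact set, of functions whose values and gradients are jointly continuous, is differentiable wherever the maximizer is unique. Its gradient there is that of the maximizing function. Together with \eqref{eq:pdl}, this gives (2). For (3), we freeze the best response as in \citet{guan}:
\[
G(\pi)-G(\pi')\le F(\pi,\alpha(\pi))-F(\pi',\alpha(\pi)).
\]
Applying \eqref{eq:pdl} in the model $\alpha(\pi)$ gives \eqref{eq:gap}. \qed

\textbf{The strongly concave case:} We verify the claim made after Assumption~\ref{as:mm}. Uniqueness is immediate. By \eqref{eq:pdl}, $\nabla_\theta F(\pi_\theta,\alpha)$ is a smooth function of $(\pi_\theta,r_\alpha,\mathsf P_\alpha)$, so it is Lipschitz in $(\theta,\alpha)$. Let $\alpha_i=\alpha(\pi_{\theta_i})$ and $D(\theta)=F(\pi_\theta,\alpha_1)-F(\pi_\theta,\alpha_2)$. Strong concavity at the two maximizers gives
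\[
\mu\|\alpha_1-\alpha_2\|^2\le D(\theta_1)-D(\theta_2)\le C\|\alpha_1-\alpha_2\|\,\|\theta_1-\theta_2\|.
\]
Hence $\alpha(\pi_\theta)$ is Lipschitz in $\theta$, and so is $\nabla g$.

\section{Proof of Proposition~\ref{prop:finite}}

Let $\pi$ and $\pi'$ be critical policies with common support $U$.

\textbf{Under Assumption~\ref{as:mm}:} The policy $\pi'$ uses only pairs on which $A_\pi$ vanishes. By \eqref{eq:pdl},
\[
G(\pi')\ge F(\pi',\alpha(\pi))=F(\pi,\alpha(\pi))=G(\pi).
\]
By symmetry, equality holds. Thus $\alpha(\pi)$ is a best response to $\pi'$, and uniqueness gives $\alpha(\pi')=\alpha(\pi)$. In this common model, the value function of $\pi$ solves the Bellman equation of $\pi'$, again because $A_\pi=0$ on $U$. The two value functions therefore agree, and $A_\pi=A_{\pi'}$.

\textbf{Under Assumption~\ref{as:gu}:} Here the statement is a version, allowing infinite rewards, of the fact that a convex function has constant gradient on its solution set \citep{mangasarian}. Let $\mathcal N=\{(s,a)\notin U:\lambda_{s,a}>0\}$. On $\mathcal N$, both advantages equal $+\infty$.

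Delete the pairs in $\mathcal N$ from the MDP, and let $\Kc'$ be the remaining face of $\Kc$. Both rewards are now finite. The restriction of $f$ to $\Kc'$ is differentiable at $\nu=\nu_\pi$ and at $\nu'=\nu_{\pi'}$. For $\omega\in\Kc'$, convexity and \eqref{eq:pdl} give
\[
f(\omega)\ge f(\nu)-\ip{A_\pi}\omega,\qquad
f\bigl((1-\varepsilon)\nu+\varepsilon\omega\bigr)=f(\nu)-\varepsilon\ip{A_\pi}\omega+o(\varepsilon),
\]
and the same relations hold for $\pi'$. Since $\ip{A_\pi}{\nu'}=\ip{A_{\pi'}}\nu=0$, the first relation gives $f(\nu)=f(\nu')$. Therefore
\[
f(\nu)-\varepsilon\ip{A_{\pi'}}\omega+o(\varepsilon)=f\bigl((1-\varepsilon)\nu'+\varepsilon\omega\bigr)\ge f(\nu)-\varepsilon\ip{A_\pi}\omega.
\]
Letting $\varepsilon\downarrow0$ and using symmetry gives $\ip{A_\pi-A_{\pi'}}\omega=0$ for all $\omega\in\Kc'$. For $(s,a)\notin U\cup\mathcal N$, choose $\omega$ to be the visitation distribution of a policy with support $U\cup\{(s,a)\}$. This gives $A_\pi(s,a)=A_{\pi'}(s,a)$. \qed

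\section{Proof of Proposition~\ref{prop:dom}}

Suppose no such $\delta$ exists. Then there is a sequence $\theta_k$ with $\Delta_k\to0$ and $\Delta_k>\frac\kappa2\|\nabla_k\|_1$. Pass to a subsequence with $\pi_k\to\bar\pi$. The policy $\bar\pi$ is optimal. By Proposition~\ref{prop:basic}(1) and Assumption~\ref{as:init},
\[
\kappa_k:=\max_{(s,a):\,\bar\pi(a|s)>0}\frac{d_{\bar\pi|\pi_k}(s)\,\bar\pi(a|s)}{d_{\pi_k|\pi_k}(s)\,\pi_k(a|s)}\longrightarrow1.
\]
We then have
\[
\Delta_k\overset{(i)}\le\kappa_k\sum_{s,a}\max\{\nu_k(s,a)A_k(s,a),0\}\overset{(ii)}=\frac{\kappa_k}2\|\nabla_k\|_1,
\]
where $(i)$ is \eqref{eq:gap} with $\pi'=\bar\pi$, and $(ii)$ holds because the entries of $\nabla_k$ sum to zero. This is a contradiction for large $k$. The second inequality of the proposition is Cauchy--Schwarz. \qed

\section{Supporting Lemmas}

The first lemma is deterministic and gives global convergence for all three algorithms.

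\begin{lemma}\label{lem:main}
Suppose the objective is admissible and
\[
\theta_{t+1}(s,a)=\theta_t(s,a)+\eta_t\nu_t(s,a)\bigl(A_t(s,a)+\rho_t(s,a)\bigr)+\xi_t(s,a).
\]
Assume that:
\begin{enumerate}
\item[(a)] the stepsizes are positive and bounded, and $\sum_t\eta_t=\infty$;
\item[(b)] $\rho_t\to0$, and $\sum_a\pi_t(a|s)\rho_t(s,a)=0$ for all $s,t$;
\item[(c)] the series $\sum_t\xi_t$ converges;
\item[(d)] $\nabla_t\to0$.
\end{enumerate}
Then $\Delta_t\to0$.
\end{lemma}

\begin{proof}
\textbf{The advantages converge.} The hypotheses give $\theta_{t+1}-\theta_t\to0$, and hence $\pi_{t+1}-\pi_t\to0$. A bounded sequence with vanishing increments has a connected set of limit points. Call this set $\Omega$.

By (d) and Proposition~\ref{prop:basic}, each policy in $\Omega$ is critical. By Proposition~\ref{prop:finite}, the continuous map $\pi\mapsto A_\pi$ takes finitely many values on $\Omega$, so it is constant there. Hence $A_t\to\bar A$ for some $\bar A\in(-\infty,\infty]^n$.

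\textbf{The limit is nonpositive.} Fix a state $s$ and define
\[
u_t(a)=\theta_t(s,a)-\sum_{k<t}\xi_k(s,a),\qquad Z_t=\sum_ae^{\theta_t(s,a)},\qquad\tau_t=\frac{\eta_t}{Z_t}.
\]
By (c), $u_t-\theta_t(s,\cdot)$ is bounded. The increments of $u_t$ tend to zero. By (b), $\sum_au_t(a)$ does not depend on $t$. The mean value theorem gives
\begin{equation}\label{eq:exp}
e^{-u_{t+1}(a)}-e^{-u_t(a)}=-w_t(a)\,\tau_t\,\bigl(A_t(s,a)+\rho_t(s,a)\bigr).
\end{equation}
Here $w_t(a)=d_{\pi_t|\pi_t}(s)\,e^{\theta_t(s,a)-\tilde u}$ for some $\tilde u$ between $u_t(a)$ and $u_{t+1}(a)$, so $c\le w_t(a)\le C$.

We claim that $\sum_t\tau_t=\infty$. Suppose not. Since $A_t+\rho_t$ is bounded below, \eqref{eq:exp} shows that each $e^{-u_t(a)}$ is bounded above. Thus each $u_t(a)$ is bounded below. Their sum is constant, so each is also bounded above. Then $Z_t$ is bounded, and (a) gives $\sum_t\tau_t=\infty$, a contradiction.

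If $\bar A(s,a)>0$ for some $a$, summing \eqref{eq:exp} now gives $e^{-u_t(a)}\to-\infty$, which is impossible. Hence $\bar A\le0$.

Finally, \eqref{eq:gap} with an optimal $\pi'$ gives $0\le\Delta_t\le\max_{s,a}A_t(s,a)$. The right side has a nonpositive limit.
\end{proof}

\begin{lemma}[\citealp{rs}]\label{lem:rs}
Let $X_t,a_t,b_t$ be nonnegative adapted processes, and let $\E_t$ denote conditional expectation given the past. Suppose $\E_tX_{t+1}\le X_t-a_t+b_t$ and $\sum_tb_t<\infty$ almost surely. Then, almost surely, $X_t$ has a finite limit and $\sum_ta_t<\infty$.
\end{lemma}

\begin{lemma}\label{lem:est}
For an episode under $\pi_\theta$, we have $\E(x,x\phi^\top)=Y(\theta)$ and $\E\|\phi\|^2\le C$. Given $\theta_{t-1}$ and $\theta_t$, the estimator \eqref{eq:diff} has mean $Y(\theta_t)-Y(\theta_{t-1})$ and second moment at most $C\|u\|^2$. The constant does not depend on the policy parameters.
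\end{lemma}

\begin{proof}
The law of $H$ gives $\E x=\nu_{\pi_\theta}$. The gradient of the log-probability of the episode is $\phi$, and the Jacobian of $\phi$ is $\Gamma$. Both have norm at most $C(H+1)$. The horizon $H$ has all moments, and its law does not depend on $\theta$. This gives the moment bounds and justifies differentiation under the expectation.

Differentiating once gives $M(\theta)=\E[x\phi^\top]$. Differentiating again shows that, given $\theta'$, the mean of \eqref{eq:diff} is the derivative of $Y$ at $\theta'$ in direction $u$. Integrating over the segment completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:pg}: Global Convergence of Exact PG}

Smoothness gives
\[
\Delta_{t+1}\le\Delta_t-\eta(1-L\eta/2)\|\nabla_t\|^2.
\]
Hence $\nabla_t\to0$, and Lemma~\ref{lem:main} with $\rho_t=\xi_t=0$ gives $\Delta_t\to0$.

Fix $\kappa>1$ and put $a=4\eta(1-L\eta/2)/(\kappa^2n)$. By Proposition~\ref{prop:dom}, $\Delta_{t+1}\le\Delta_t-a\Delta_t^2$ for all large $t$. If $\Delta_t$ reaches zero, it stays there. Otherwise $1/\Delta_{t+1}\ge1/\Delta_t+a$ for all large $t$, so $\limsup t\Delta_t\le1/a$. Letting $\kappa\downarrow1$ proves the upper bound.

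For tightness, make every state absorbing, take $\zeta$ uniform, and start at $\theta_0=0$. Give half of the actions cost $c>0$ and the others cost $0$. Choose $c$ small enough that $\nabla g$ is $L$-Lipschitz. By symmetry, the costly actions have the same total probability $p_t$ in every state, and $\Delta_t=cp_t$.

Every entry of $\nabla_t$ has modulus $2cp_t(1-p_t)/n$. Thus $o_t=(1-p_t)/p_t$ satisfies
\[
o_{t+1}=o_t\exp\bigl(4\eta c\,p_t(1-p_t)/n\bigr).
\]
It follows that $p_t\to0$ and $o_{t+1}-o_t\to4\eta c/n$. Hence $t\Delta_t\to n/(4\eta)$. \qed

\section{Proof of Theorem~\ref{thm:spg}: Global Convergence of SPG}

We first prove stationarity by arguments from stochastic compositional optimization \citep{wang,chen} and from \citet{bt}. We then apply Lemma~\ref{lem:main}.

\textbf{A Lyapunov inequality.} Let $z_t=y_t-\nu_t$, which is bounded, and let $v_t=\ip{R(y_t)}{x_t}\phi_t$. By Lemma~\ref{lem:est},
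\[
\E_tv_t=M(\theta_t)^\top R(y_t),\qquad\|\E_tv_t+\nabla_t\|\le C\|z_t\|,\qquad\E_t\|v_t\|^2\le C.
\]
Smoothness of $g$ gives
\begin{equation}\label{eq:s1}
\E_t\Delta_{t+1}\le\Delta_t-\eta_t\|\nabla_t\|^2+C\eta_t\|\nabla_t\|\|z_t\|+C\eta_t^2.
\end{equation}
The map $\theta\mapsto\nu_{\pi_\theta}$ has bounded first and second derivatives, so
\[
\|\E_t[\nu_{t+1}-\nu_t]\|\le C\eta_t(\|\nabla_t\|+\|z_t\|)+C\eta_t^2,\qquad\E_t\|\nu_{t+1}-\nu_t\|^2\le C\eta_t^2.
\]
We have $z_{t+1}=(1-\beta_t)z_t+\beta_t(x_t-\nu_t)-(\nu_{t+1}-\nu_t)$ and $\E_tx_t=\nu_t$. Expanding the square gives
\begin{equation}\label{eq:s2}
\E_t\|z_{t+1}\|^2\le(1-\beta_t)\|z_t\|^2+C\eta_t\|z_t\|(\|\nabla_t\|+\|z_t\|)+C(\beta_t^2+\eta_t^2).
\end{equation}
Put $W_t=\Delta_t+\|z_t\|^2$. Add \eqref{eq:s1} and \eqref{eq:s2}, and use Young's inequality and $\eta_t/\beta_t\to0$. For all $t$ beyond a deterministic index,
\begin{equation}\label{eq:s3}
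\E_tW_{t+1}\le W_t-\frac{\eta_t}2\|\nabla_t\|^2-\frac{\beta_t}2\|z_t\|^2+C\beta_t^2.
\end{equation}

\textbf{Global convergence.} All statements in this step hold almost surely. By Lemma~\ref{lem:rs}, both $\sum_t\eta_t\|\nabla_t\|^2$ and $\sum_t\beta_t\|z_t\|^2$ are finite. Applying that lemma to \eqref{eq:s2} then shows that $\|z_t\|$ converges. Its limit is zero because $\sum_t\beta_t=\infty$. The series with terms $\xi_t=\eta_t(v_t-\E_tv_t)$ is an $L^2$-bounded martingale, so it converges.

Suppose that $\|\nabla_t\|\ge2\varepsilon>0$ for infinitely many $t$. Let $C_1$ bound $\|\E_tv_t\|$, and put $a=\varepsilon/(2LC_1)$. For such a $t$, let $t'$ be the first index with $\sum_{k=t}^{t'-1}\eta_k\ge a$. If $t$ is large, then for $t\le k<t'$,
\[
\|\theta_k-\theta_t\|\le C_1a+\Bigl\|\sum_{i=t}^{k-1}\xi_i\Bigr\|\le\frac\varepsilon L,
\]
so $\|\nabla_k\|\ge\varepsilon$. Thus $\sum_{k\ge t}\eta_k\|\nabla_k\|^2\ge a\varepsilon^2$ for arbitrarily large $t$, a contradiction. Hence $\nabla_t\to0$.

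Let $\rho_t$ be the advantage function of $\pi_t$ for the reward $R(y_t)-R(\nu_t)$. It satisfies condition (b) of Lemma~\ref{lem:main}, because $z_t\to0$. By \eqref{eq:pdl}, the entries of $\E_tv_t$ are $\nu_t(s,a)(A_t+\rho_t)(s,a)$. That lemma gives $\Delta_t\to0$, and so $W_t\to0$.

\textbf{The rate.} We use a weighted supermartingale, as in \citet{weissmann}. Take $\delta$ from Proposition~\ref{prop:dom} with $\kappa=2$. On the event $\{W_t\le\delta\}$, we have $W_t^2\le C(\|\nabla_t\|^2+\|z_t\|^2)$. On this event, for large $t$,
\[
\E_tW_{t+1}\overset{(i)}\le W_t-c\eta_tW_t^2+C\beta_t^2\overset{(ii)}\le\Bigl(1-\frac1t\Bigr)W_t+Ct^{-4/3}\log^2t,
\]
where $(i)$ follows from \eqref{eq:s3}, and $(ii)$ uses $c\eta_tW^2\ge W/t-1/(4c\eta_tt^2)$.

Let $m_t=t^{1/3}/\log^4t$, so that $m_{t+1}(1-1/t)\le m_t$. Since $W_t$ is uniformly bounded,
\[
\E_t[m_{t+1}W_{t+1}]\le m_tW_t+\frac C{t\log^2t}+Cm_{t+1}\mathbf 1\{W_t>\delta\}.
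\]
Almost surely, only finitely many indicators are nonzero. By Lemma~\ref{lem:rs}, $m_tW_t$ is almost surely bounded. \qed

\section{Proof of Theorem~\ref{thm:vr}: Global Convergence of VRPG}

\textbf{The estimation error.} For $2^j\le t<2^{j+1}$, Lemma~\ref{lem:est} shows that $Y_t-Y(\theta_t)$ is a sum of martingale differences. The first has conditional second moment at most $C/B_j$. By the choice of $b_t$, each later one has conditional second moment at most $C/(2^jB_j)$. Hence $\E\|Y_t-Y(\theta_t)\|^2\le C/B_j$.

Let $e_t=\hat M_t^\top R(\hat\nu_t)+\nabla_t$, so that $\theta_{t+1}=\theta_t-\eta\nabla_t+\eta e_t$. Since $R$ and $M$ are bounded and $R$ is Lipschitz, $\|e_t\|\le C\|Y_t-Y(\theta_t)\|$. Thus $\E\|e_t\|^2\le C/(t^2\log^4(2t))$. Both series below therefore have finite expectation, so almost surely
\begin{equation}\label{eq:v1}
\sum_t\|e_t\|<\infty,\qquad\sum_tt\|e_t\|^2<\infty.
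\end{equation}
Fix a run on which \eqref{eq:v1} holds.

\textbf{Global convergence and the rate.} Smoothness and $\eta\le1/L$ give
\begin{equation}\label{eq:v2}
\Delta_{t+1}\le\Delta_t-\frac\eta2\|\nabla_t\|^2+\frac\eta2\|e_t\|^2.
\end{equation}
So $\nabla_t\to0$, and Lemma~\ref{lem:main} with $\rho_t=0$ and $\xi_t=\eta e_t$ gives $\Delta_t\to0$. For large $t$, Proposition~\ref{prop:dom} with $\kappa=2$ gives
\[
\frac\eta2\|\nabla_t\|^2\ge\frac\eta{2n}\Delta_t^2\ge\frac2t\Delta_t-\frac{2n}{\eta t^2}.
\]
Substituting into \eqref{eq:v2} and multiplying by $t(t-1)$ yields
\[
t(t-1)\Delta_{t+1}\le(t-1)(t-2)\Delta_t+\frac{2n}\eta+\frac\eta2t^2\|e_t\|^2.
\]
By \eqref{eq:v1} and Kronecker's lemma, $\sum_{k\le t}k^2\|e_k\|^2=o(t)$. Telescoping gives $\limsup t\Delta_t\le2n/\eta$.

\textbf{The number of episodes.} By \eqref{eq:v1}, $\sum_{k\ge t}\|e_k\|^2=o(1/t)$. Summing \eqref{eq:v2} then gives $\sum_{k\ge t}\|\nabla_k\|^2=\Oc(1/t)$. Hence $\sum_{k\ge t}\|\theta_{k+1}-\theta_k\|^2=\Oc(1/t)$. The iterations in $[2^j,2^{j+1})$ therefore use at most
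\[
B_j+2^j+2^jB_j\sum_{k\ge2^j}\|\theta_{k+1}-\theta_k\|^2=\Oc(B_j)
\]
episodes. Summing over $j\le\log_2t$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:fail}: Failure for Nonsmooth Utilities}

We prescribe a trajectory, compute the gradients that would generate it, and show that they are gradients of one convex function.

The MDP has actions $\{0,1,2\}$, four \emph{oscillating states} and $N$ \emph{clock states}. All states are absorbing and $\zeta$ is uniform, so $\nu_\pi=\pi/(N+4)$. It suffices to construct a convex Lipschitz function $G$ of $\pi\in\R^n$ and set $f(\nu)=G((N+4)\nu)$. Until $N$ is fixed at the end, all constants, including those in $\asymp$ and $\Oc$, are independent of $N$ and of the stepsizes.

\textbf{Step 1: The trajectory.} For $T\ge1$, let $(u_j,v_j)$, $j=1,\dots,4$, be the rotations of $(\cos\log T,\sin\log T)$ by multiples of a right angle. Then $T\,dv_j/dT=u_j$. Put $p=1/16$. For oscillating states $j$ and clock states $s$, define
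\begin{align*}
\Theta_j(T)&=\frac{\log T}3\,(2,-1,-1)+\Bigl(1-\frac1T\Bigr)(-2v_j-u_j,\ -2v_j,\ 4v_j+u_j),\\
\Theta_s(T)&=\frac{p\log T}3\,(2,-1,-1).
\end{align*}
The entries of each block sum to zero, and $\Theta(1)=0$. The policy $P(T)=\pi_{\Theta(T)}$ converges to the policy that always takes action $0$.

Let $T_0=1$, $T_{t+1}=T_t+\eta_t$ and $\theta_t=\Theta(T_t)$. On the convex set $D=\{(T,T'):1\le T\le T'\le T+1\}$, define
\[
\mathbf c(T,T')(s,a)=-\frac1{P_{s,a}(T)}\int_0^1\dot\Theta_{s,a}\bigl((1-w)T+wT'\bigr)\,dw,\qquad\mathbf c_t=\mathbf c(T_t,T_{t+1}).
\]
Then, in every state,
\[
\theta_{t+1}(s,a)=\theta_t(s,a)-\eta_t\pi_t(a|s)\mathbf c_t(s,a),\qquad\sum_a\pi_t(a|s)\mathbf c_t(s,a)=0.
\]
By the chain rule, $\theta_t$ is the trajectory of \eqref{eq:pg} provided that $\nabla G(\pi_t)=\mathbf c_t$ for all $t$.

\textbf{Step 2: Estimates.} A superscript $\mathrm o$ denotes restriction to the oscillating states. In these states, $P_{j,0}\asymp1$ and $P_{j,1}\asymp P_{j,2}\asymp1/T$. Also $\dot\Theta_j=\Oc(1/T)$ and $\ddot\Theta_j=\Oc(1/T^2)$, and the derivative of $\log P_{j,a}$ is $\Oc(1/T)$. Hence, on $D$,
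\begin{equation}\label{eq:c1}
\|\mathbf c^{\mathrm o}\|\le C,\qquad\|\partial_T\mathbf c^{\mathrm o}\|+\|\partial_{T'}\mathbf c^{\mathrm o}\|\le\frac CT,\qquad\|\dot P^{\mathrm o}\|\le\frac C{T^2}.
\end{equation}
In a clock state, $P=(1-z,z/2,z/2)$ and $\mathbf c=q\cdot(-z,1-z,1-z)$, where
\[
z=\frac2{T^p+2},\qquad q=\frac p3\,\frac{(T^p+2)^2}{T^p}\,I,\qquad I=\int_0^1\frac{dw}{(1-w)T+wT'}.
\]
Thus $z\asymp T^{-p}$, $-\dot z\asymp T^{-1-p}$ and $q\asymp T^{p-1}$.

Since $T\le T'\le2T$, we have $I\le1/T$, and both partial derivatives of $I$ are at most $-1/(8T^2)$. The logarithmic derivative of $(T^p+2)^2/T^p$ is at most $p/T$. Therefore
\begin{equation}\label{eq:c2}
\partial_T\log q\le-\frac1{16T},\qquad\partial_{T'}\log q\le-\frac1{16T}.
\end{equation}

Write $q_t=q(T_t,T_{t+1})$, $z_t=z(T_t)$ and $h_t=z_t-z_{t+1}>0$. Along the segment joining $(T_t,T_{t+1})$ to $(T_k,T_{k+1})$, both coordinates move in the same direction. Hence \eqref{eq:c1} and \eqref{eq:c2} show that $q_t$ strictly decreases and
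\[
\|\mathbf c_k^{\mathrm o}-\mathbf c_t^{\mathrm o}\|\le C\min\{1,|\log(q_t/q_k)|\}\le C\,\frac{|q_t-q_k|}{q_k}.
\]
The last step uses $\min\{1,|\log x|\}\le2|1-x|$ for $x>0$. For $k\in\{i,i+1\}$, we also have
\[
\|\pi_{i+1}^{\mathrm o}-\pi_i^{\mathrm o}\|\le C\eta_i/T_i^2\le Cq_kh_i.
\]
Each clock state contributes exactly $q_th_i$ to $\ip{\mathbf c_t}{\pi_i-\pi_{i+1}}$. Consequently there is an absolute constant $C_0$ such that, for all $t$, $i$ and $k\in\{i,i+1\}$,
\begin{align}
\ip{\mathbf c_k}{\pi_i-\pi_{i+1}}&=(N+e)\,q_kh_i,\label{eq:c3}\\
\ip{\mathbf c_k-\mathbf c_t}{\pi_{i+1}-\pi_i}&=(N+e')\,(q_t-q_k)h_i.\label{eq:c4}
\end{align}
Here $e$ and $e'$ depend on the indices and satisfy $|e|,|e'|\le C_0$. We require $N>C_0$. Then \eqref{eq:c3} is positive, and \eqref{eq:c4} has the sign of $k-t$.

\textbf{Step 3: The convex loss.} Define
\[
\delta_t=\sum_{i\ge t}\Bigl\langle\frac{\mathbf c_i+\mathbf c_{i+1}}2,\ \pi_i-\pi_{i+1}\Bigr\rangle,\qquad
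\ell_t(\pi)=\delta_t+\ip{\mathbf c_t}{\pi-\pi_t},\qquad G=\sup_t\ell_t.
\]
By \eqref{eq:c3}, the series converges and $\delta_t$ strictly decreases to zero. For fixed $N$, the vectors $\mathbf c_t$ are bounded independently of $t$ and the stepsizes. Thus $G$ is finite, convex and Lipschitz, with a constant depending only on $N$.

For $m\ne t$,
\[
\delta_m-\ell_t(\pi_m)=\operatorname{sign}(m-t)\sum_{i=\min(m,t)}^{\max(m,t)-1}\ \sum_{k\in\{i,i+1\}}\frac12\ip{\mathbf c_k-\mathbf c_t}{\pi_{i+1}-\pi_i}.
\]
By \eqref{eq:c4}, every signed term is nonnegative and at least one is positive. For fixed $m$ and all $t>m$, the term $i=k=m$ is at least $\frac12(N-C_0)(q_m-q_{m+1})h_m$. There are only finitely many $t<m$. Hence $\sup_{t\ne m}\ell_t(\pi_m)<\delta_m$.

Since the slopes are bounded, $G=\ell_m$ in a neighborhood of $\pi_m$. In particular, $\nabla G(\pi_m)=\mathbf c_m$ and $G(\pi_m)=\delta_m$. This proves (1) and (2).

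\textbf{Step 4: A better policy.} Let $\pi^\circ$ take action $1$ in the oscillating states and action $0$ in the clock states. Since $\ip{\mathbf c_t}{\pi_t}=0$,
\begin{equation}\label{eq:c5}
\ell_t(\pi^\circ)=\delta_t-Nq_tz_t+\sum_{j=1}^4\mathbf c_t(j,1).
\end{equation}

We first bound the sum. The definition of $\Theta_j$ gives
\[
T\dot\Theta_{j,1}=-\tfrac13-2u_j+\Oc(1/T),\qquad 1/P_{j,1}=Te^{-u_j}\bigl(1+\Oc(1/T)\bigr).
\]
Together with \eqref{eq:c1}, this gives $\mathbf c_t(j,1)=(\frac13+2u_j)e^{-u_j}+\Oc(1/T_t)$, with $u_j$ evaluated at $T_t$. The four numbers $u_j$ are $\pm a$ and $\pm b$, where $a^2+b^2=1$. Using $x\sinh x\ge x^2$,
\begin{align*}
\sum_j\bigl(\tfrac13+2u_j\bigr)e^{-u_j}&=\tfrac23(\cosh a+\cosh b)-4(a\sinh a+b\sinh b)\\
&\le\tfrac43\cosh1-4<-1.
\end{align*}

We next bound $\delta_t$. Since $q_i\asymp T_i^{p-1}$, there is an absolute constant $K>1$ such that $q_i\le q_t/2$ whenever $T_i\ge KT_t$. The first such index $i_0$ has $T_{i_0}\le(K+1)T_t$. Thus $z_{i_0}\ge2c_0z_t$ for an absolute constant $c_0>0$. By \eqref{eq:c3},
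\[
\frac{\delta_t}{N+C_0}\le\sum_{i\ge t}q_ih_i\le q_t(z_t-z_{i_0})+\tfrac12q_tz_{i_0}\le(1-c_0)q_tz_t.
\]

Substituting both bounds into \eqref{eq:c5} gives
\[
\ell_t(\pi^\circ)\le-1+\frac C{T_t}-(c_0N-C_0)\,q_tz_t.
\]
Since $q_tz_t\asymp1/T_t$, a sufficiently large absolute constant $N$ makes the right side at most $-1$ for every $t$. Hence $g^*\le G(\pi^\circ)\le-1$, whereas $g(\theta_t)=\delta_t>0$. This proves (3). \qed

\end{document}
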